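# 1 A short proof of the conditions for exactness of SC-bound

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the main theorem of [1]. For pessimistic empirical risk minimization, the splitting and connectivity (SC) bound is exact if the set of classifiers has one source and one sink and contains its boolean cubes. When the training and test samples are long enough, these conditions are also necessary for the bound to be exact term by term. We begin with the notation needed to state this.

Let $\mathbb X$ be a set of $L=\ell+k$ objects, where $\ell,k\ge1$. The training sample $X$ is uniformly distributed on the family $[\mathbb X]^\ell$ of $\ell$-element subsets, and $\bar X=\mathbb X\setminus X$ is the test sample. We identify a classifier with the set of objects on which it errs, so a set of classifiers $A$ is a nonempty family of subsets of $\mathbb X$. A learning algorithm $\mu\colon[\mathbb X]^\ell\to A$ is a *PessERM* if $\mu X$ minimizes $|a\cap X|$ over $A$ and, among the minimizers, maximizes $|a\cap\bar X|$.

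The *SC-graph* has vertex set $A$ and an edge from $a$ to $b$ whenever $b$ is obtained by adding one object to $a$. A *chain* is a directed path, possibly of length zero. A *source* has no incoming edges, and a *sink* has no outgoing edges. The *protective set*, the *prohibitive set* and the *boolean cube* of $a\in A$ are

$$X_a=\{x\notin a: a\cup\{x\}\in A\},\qquad X'_a=\bigcup_{b\in A,\ b\subseteq a}(a\setminus b),\qquad B(a)=\{c: a\subseteq c\subseteq a\cup X_a\}.$$

Thus $X_a$ lies outside $a$ and $X'_a$ lies inside $a$. Put $u(a)=|X_a|$ and $q(a)=|X'_a|$. We call $a$ *admissible* for $X$ if $X_a\subseteq X$ and $X'_a\subseteq\bar X$.

Write $\delta(a,X)=|a\cap\bar X|/k-|a\cap X|/\ell$. The probability of overfitting and its SC-bound [2] are

$$Q_\varepsilon=\sum_{a\in A}\mathsf P\big(\mu X=a,\ \delta(a,X)\ge\varepsilon\big),\qquad
\tilde Q_\varepsilon=\sum_{a\in A}\mathsf P\big(X_a\subseteq X,\ X'_a\subseteq\bar X,\ \delta(a,X)\ge\varepsilon\big).$$

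They coincide for every $\varepsilon$ if the following identity of indicators holds:

$$[\mu X=a]=[X_a\subseteq X]\,[X'_a\subseteq\bar X]\qquad\text{for all } a\in A,\ X\in[\mathbb X]^\ell. \tag{1}$$

In words, (1) says that $\mu X$ is always the one and only admissible classifier.

**Theorem 1** ([1, Theorems 1, 5 and 6]) *Let $\mu$ be a PessERM on $A$, and consider two conditions:*

- **(S)** *the SC-graph has a unique source and a unique sink;*
- **(B)** *$B(a)\subseteq A$ for every $a\in A$.*

*Together they imply (1), and hence $Q_\varepsilon=\tilde Q_\varepsilon$ for every $\varepsilon$. Conversely, (1) implies (S) and (B), provided that*

$$\ell\ge2\max_{a\in A}u(a)\qquad\text{and}\qquad k\ge2\max_{a\in A}q(a). \tag{2}$$

The only earlier proof we know is that of [1]. For sufficiency it compares an arbitrary pair of classifiers, moving an edge along one chain and repeating this construction along a second chain. For necessity it builds two further chains. We instead fix the sample and observe that the admissible classifiers are the sinks of the graph of empirical risk minimizers. One extremal choice then proves sufficiency. For necessity we name an offending pair of classifiers directly, and build no chain at all.

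No outside result is used, but our one lemma is classical in substance. It is a case of Newman's diamond lemma [3], and the argument with ambiguous vertices is a standard proof of that lemma (see [4, §3.1]).

**Lemma 2** *Suppose that $A$ has a unique source $s$ and satisfies (B). Then every classifier contains $s$, and for each $T\subseteq\mathbb X$ the subgraph $G_T$ induced on $\{a\in A: a\setminus s\subseteq T\}$ has exactly one sink.*

**Proof:** Following edges backwards from any $a\in A$, we must stop at $s$. So there is a chain from $s$ to $a$, and $s\subseteq a$. If $a\in G_T$, the whole chain lies in $G_T$.

From here on, chains and sinks are those of $G_T$. Every vertex has a chain to some sink. Call a vertex *ambiguous* if it has chains to two different sinks. If there are two sinks, then $s$ is ambiguous, so we can take an ambiguous $c$ of largest size. Let $c\cup\{x\}$ and $c\cup\{y\}$ be the first steps of chains from $c$ to different sinks $a$ and $b$, where $x=y$ is allowed. By (B), $c\cup\{x,y\}$ is a vertex of $G_T$, so it has a chain to a sink $z$. Both $c\cup\{x\}$ and $c\cup\{y\}$ then have chains to $z$, and neither is ambiguous. Hence $a=z=b$, a contradiction. ■

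The next two theorems are the two halves of theorem 1. The first does not need the assumption on the sink.

**Theorem 3** *If $A$ has a unique source $s$ and satisfies (B), then (1) holds for every PessERM $\mu$.*

**Proof:** Fix $X$. Every classifier contains $s$, so $X'_a=a\setminus s$, and the minimizers of $|a\cap X|$ are exactly the vertices of $G_{\bar X}$. The condition $X'_a\subseteq\bar X$ says that $a$ is such a vertex. Given this, $X_a\subseteq X$ says that no edge from $a$ stays in $G_{\bar X}$. So the admissible classifiers are the sinks of $G_{\bar X}$. Each edge of $G_{\bar X}$ adds a test error, so the pessimistic choice $\mu X$ is a sink. By lemma 2 it is the only one. ■

In the proof of the converse, the opening observation, the case of two sinks and the choice of a minimal missing vertex follow [1]. The main saving comes from looking at two lower neighbours of that vertex.

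**Theorem 4** *If (1) and (2) hold, then $A$ satisfies (S) and (B).*

**Proof:** Say that distinct $a,b\in A$ *conflict* if $X_a\cup X_b$ is disjoint from $X'_a\cup X'_b$. By (2) these two sets have at most $\ell$ and $k$ elements respectively. For a conflicting pair, some partition therefore puts the first in $X$ and the second in $\bar X$. Both classifiers are then admissible, contrary to (1). It remains to find a conflict whenever (S) or (B) fails. Since $A$ is finite, at least one source and one sink exist.

*Two sinks.* They conflict because their protective sets are empty.

*Two sources.* If both are inclusion-minimal in $A$, they conflict because their prohibitive sets are empty. Otherwise let $b$ be a non-minimal source, and let $a$ be maximal among the members of $A$ strictly contained in $b$. If some $x\in X_a$ belonged to $b$, maximality would give $a\cup\{x\}=b$, which is an edge into a source. So both protective sets lie outside $b$, while both prohibitive sets lie inside $b$. Thus $a$ and $b$ conflict.

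*An incomplete cube.* Let $c$ be inclusion-minimal in $B(a)\setminus A$. Since $A$ contains $a$ and every $a\cup\{x\}$ with $x\in X_a$, there are distinct $x,y\in c\setminus a$. By minimality, $c\setminus\{x\}$ and $c\setminus\{y\}$ belong to $A$. Their protective sets lie outside $c$ because $c\notin A$, and their prohibitive sets lie inside $c$. Thus they conflict. ■

This completes the proof of theorem 1.

**Remark 5** The same argument allows the second inequality of (2) to be weakened to $k>\max_a q(a)$, with the first left unchanged. In the case of two sources, the union of the prohibitive sets is empty or equals $X'_b$, since $a\subseteq b$ implies $X'_a\subseteq X'_b$. It fits into $\bar X$, so the source $s$ is unique. In the case of an incomplete cube, the union is then $c\setminus s$, of size $q(c\setminus\{x\})+1\le k$, so (B) holds. Lemma 2 with $T=\mathbb X$ now gives the unique sink.

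**Remark 6** After the source is subtracted from every classifier, a family satisfying (S) and (B) is an antimatroid (see [5] and [6, Lemma 4.10]). Theorem 3 then corresponds to the known partition of the hypercube into intervals given by the complementary convex geometry [6, Theorem 3.6]. The proof above needs neither closure under unions nor the closure operators through which that route passes. The converse in [6] assumes an accessibility property and a partition of the whole hypercube, whereas (1) concerns only the $\ell$-element subsets.

We close with two examples that mark the limits of the converse. In both, $A=\{\varnothing,\{x\},\{y\}\}$ with $x\ne y$, and $\ell=4$. Here $\max u(a)=2$, $\max q(a)=1$, and both (S) and (B) fail.

1. Let $k=1$. If $\bar X$ is $\{x\}$ or $\{y\}$, the only admissible classifier is $\bar X$ itself, and otherwise it is $\varnothing$. In each case it equals $\mu X$, so (1) holds. The strict inequality in remark 5 therefore cannot be made non-strict.
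2. Let $k=4$ and $\varepsilon=1/2$. Then (2) holds, and $Q_\varepsilon=\tilde Q_\varepsilon=0$ because $\delta(a,X)\le1/4$. This is why the converse, here as in [1, Theorem 6], concerns identity (1) and not numerical equality at a single $\varepsilon$.
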